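# The Speed Lost by Drone Formations Without Speed Actuation in Independent Gusts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-wing drone that does not actuate its airspeed can wait for its neighbors by oscillating around a straight path, but it can never hurry. This paper quantifies the speed that such a formation loses under bounded, zero-mean along-track gusts that are independent and identically distributed over drones and time periods. Neighbors in a connected graph with adjacency spectral radius $\rho$ must stay within $\delta$ of their desired spacing. We prove that every guidance law, even a centralized one that knows the future gusts, loses on average a distance of at least $\Lambda(\lambda)/\lambda$ per period, where $\lambda=\ln\rho/(\delta+2b)$. Here $b$ bounds the gust displacement in one period and $\Lambda$ is its log-moment generating function. For $\delta>6b$ and gusts of at most a quarter of the airspeed, we also design a distributed oscillatory law that keeps an initially formed team within tolerance at all times. The ratio of its loss to the lower bound tends to one whenever $\rho$ and $\delta$ tend to infinity.

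## I. Introduction

Fixed-wing drones are efficient near one cruising speed, so it is attractive to coordinate them through their headings alone. Xu, Bautista, Hinojosa and García de Marina [1] do this on parallel straight lines. A drone that runs ahead oscillates around its line, and a non-negative consensus law sets the amplitude. Their analysis assumes equal and constant speeds. From flight tests in wind, they argue that the method also absorbs speed fluctuations.

Absorbing fluctuations in this way has a cost. A drone delayed by a gust cannot recover the distance by steering. Its neighbors must wait for it, and their neighbors must wait in turn. Hence zero-mean gusts slow down the whole formation. We ask how small this slowdown can be made by *any* improvement of the guidance law.

Later work treats constant imperfections. Biased sensing and shifted actuation are studied in [2], and the steady errors caused by unequal cruising speeds on closed paths are computed in [3]. These results describe particular protocols and do not limit all controllers.

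The closest mathematics comes from synchronized processors and queueing networks, where agents also can only wait. Upper bounds on the slowdown in terms of moment generating functions and path counts are classical [4], [5], and a spectral upper bound is known for ballistic deposition [6]. Orders of growth or exact values are known for special graphs and distributions [7], [8]. There are also conditions under which the throughput of a growing network stays positive [9], [10]. To our knowledge, these works give no spectral lower bound that holds on every graph with the sharp leading constant. Counting paths does not provide one, because different paths share agents and therefore share disturbances.

In this paper, we prove such a lower bound for bounded, independent and identically distributed gusts, and we match it asymptotically with a distributed law. Let $\sigma^2$ be the variance of the gust displacement over a period $T$. For gusts of at most a quarter of the airspeed, the least possible speed loss satisfies
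$$
\mu^*\sim\frac{\sigma^2\ln\rho}{2T\delta}\qquad\text{as }\rho\to\infty\text{ and }\frac{\ln\rho}{\delta}\to0 .
$$
Thus the leading cost depends on the graph only through its adjacency spectral radius. On any fixed graph, the same expression with $\max\{1,\ln\rho\}$ in place of $\ln\rho$ is correct within a factor $4.2$ as $\delta\to\infty$.

The main tool is a potential that cannot decrease when a drone waits. It is also convex in each drone's weight as long as no drone outweighs all the others together. The tolerances enforce this last condition through a Perron vector.

Section II formulates the problem. Section III proves the lower bound, designs the guidance law, and shows that the oscillations cannot die out. Section IV works through examples and compares with [1].

## II. Preliminaries and problem formulation

### A. Notation

We write $s_+=\max\{s,0\}$. Inequalities between vectors hold entrywise. Adding a scalar to a family of edge values adds it to each of them.

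### B. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple, undirected, connected graph with $N\ge2$ nodes and neighbor sets $\mathcal N_i$. Cycles are allowed. The spectral radius of its adjacency matrix is $\rho\geq 1$.

Given edge lengths $c_{ij}=c_{ji}>0$ and $\lambda>0$, consider the matrix with entries $e^{-\lambda c_{ij}}$ on the edges and zeros elsewhere. We denote its spectral radius by $\varrho(\lambda,c)$. By the Perron–Frobenius theorem, there is a vector $\psi>0$ with
$$
\sum_{j\in\mathcal N_i}e^{-\lambda c_{ij}}\psi_j=\varrho(\lambda,c)\,\psi_i,\qquad i\in\mathcal V. \tag{1}
$$
If all lengths equal $c$, then $\varrho(\lambda,c)=\rho e^{-\lambda c}$.

### C. Drones and gusts

Each drone is assigned a straight line, and the lines are parallel. Let $s_i$, $y_i$ and $\theta_i$ be its path parameter, cross-track error and heading relative to the line. We add a headwind $g_i$ to the unicycle model of [1]:
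$$
\dot s_i=v\cos\theta_i-g_i(t),\qquad \dot y_i=v\sin\theta_i,\qquad \dot\theta_i=\omega_i . \tag{2}
$$
The airspeed $v$ is constant and $\omega_i$ is the only input. The desired formation has equal path parameters, and all states are zero at $t=0$. The *lag* $x_i:=vt-s_i$ obeys
$$
\dot x_i=v(1-\cos\theta_i)+g_i(t)\ \ge\ g_i(t). \tag{3}
$$

**Assumption 1.** There are $b,T>0$ such that $|g_i(t)|\le b/T$ for all $i$ and $t$.

**Assumption 2.** The displacements $\xi_i^n:=\int_{nT}^{(n+1)T}g_i\,dt$, for $i\in\mathcal V$ and $n\ge0$, are independent copies of a random variable $\xi$ with mean zero and variance $\sigma^2>0$.

Note that $|\xi|\le b$. Define
$$
\Lambda(\lambda):=\ln\mathbb E\,e^{\lambda\xi},\qquad \alpha(\lambda):=\Lambda(\lambda)/\lambda .
$$
On $(0,\infty)$, the function $\alpha$ is positive, continuous and non-decreasing. It satisfies $\alpha(\lambda)\sim\sigma^2\lambda/2$ as $\lambda\to0$, and $\alpha(\lambda)\to\operatorname{ess\,sup}\xi$ as $\lambda\to\infty$.

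### D. Problem formulation

Given tolerances $\delta_{ij}=\delta_{ji}>0$, let
$$
\mathcal F_\delta:=\{z\in\mathbb R^N:\ |z_i-z_j|\le\delta_{ij}\ \text{ for all }\{i,j\}\in\mathcal E\}.
$$
A flight *keeps* $\delta$ if $x(t)\in\mathcal F_\delta$ for all $t\ge0$. A *guidance law* is any measurable choice of the inputs as functions of the whole gust realization. Its *speed loss* is
$$
\mu:=\limsup_{t\to\infty}\ \mathbb E\,x_i(t)/t .
$$
If the law keeps $\delta$, then $\mu$ does not depend on $i$, because $\mathcal G$ is connected.

**Problem 1** (*Formation keeping in gusts*). Find the infimum $\mu^*(\delta)$ of the speed loss over all guidance laws that keep $\delta$ almost surely, and design a distributed law that approaches it.

**Remark 1.** The infimum includes centralized laws that know the future and have no bound on their turn rates. The law designed below is causal, has a bounded turn rate, and communicates only along $\mathcal E$.

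## III. Main results

### A. The formation that waits least

We first describe the least waiting that the tolerances force. This is a discrete version of the classical minimal regulator [11].

For edge lengths $c$, let $d_c$ be the shortest-path distance, and set
$$
(R_cz)_i:=\max_{k\in\mathcal V}\,\{z_k-d_c(i,k)\}.
$$
By the triangle inequality, $R_cz$ is the smallest element of $\mathcal F_c$ that dominates $z$. Moreover,
$$
(R_cz)_i>z_i\ \Longrightarrow\ (R_cz)_j=(R_cz)_i+c_{ij}\ \text{ for some }j\in\mathcal N_i. \tag{4}
$$
Indeed, take $j$ to be the next node on a shortest path from $i$ to a maximizing $k$. Then $(R_cz)_j\ge(R_cz)_i+c_{ij}$, and membership in $\mathcal F_c$ gives equality.

Define
$$
Z_c^0=0,\qquad Z_c^{n+1}=R_c(Z_c^n+\xi^n). \tag{5}
$$

**Lemma 1.** Every flight that keeps $c$ satisfies $x(nT)\ge Z_c^n$ for all $n$.

*Proof.* By (3) and induction, $x((n+1)T)\ge x(nT)+\xi^n\ge Z_c^n+\xi^n$. The left side belongs to $\mathcal F_c$, so it dominates $Z_c^{n+1}$. ∎

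Under Assumption 2, $Z_c^n$ is independent of $\xi^n$. This lets us use martingale arguments even against laws that know the future.

### B. A lower bound for every guidance law

For $w\in(0,\infty)^N$, write $w_*=\max_jw_j$ and $M=\sum_jw_j$. Define
$$
G(a,w):=\ln a-e\prod_{j=1}^N\Big(1-\frac{w_j}{a}\Big)_+,\qquad
\Psi(w):=\max_{0<a\le M}G(a,w), \tag{6}
$$
and let $\mathcal W:=\{w:\ 2w_*\le M\}$.

Pairing separately convex functions with martingales is a known technique [12]. The constant $e$ in (6) comes from the probability of exactly one success in independent trials, as in [13] and in the $1/e$ law of best choice [14]. We prove the estimate that we need.

**Lemma 2.** The function $\Psi$ is continuous and non-decreasing in each coordinate, and $\Psi(w)\le\ln M$. It is convex on every axis-parallel segment contained in $\mathcal W$.

*Proof.* For $a\le w_*$ we have $G=\ln a$. Hence the maximum may be taken over $[w_*,M]$, which gives continuity. Increasing a coordinate decreases neither $G$ nor $M$, which gives monotonicity. The bound $\Psi\le\ln M$ is immediate.

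Fix $w\in\mathcal W$. For $a\in[w_*,M]$, put $\pi_j=w_j/a$. Then
$$
a\,\frac{\partial G}{\partial a}=1-eP,\qquad P:=\sum_j\pi_j\prod_{k\ne j}(1-\pi_k),
$$
with one-sided derivatives at the endpoints.

At $a=w_*$, some index $l$ has $\pi_l=1$, and $w\in\mathcal W$ gives $\sum_{k\ne l}\pi_k\ge1$. Therefore
$$
P=\prod_{k\ne l}(1-\pi_k)<\exp\Big(-\sum_{k\ne l}\pi_k\Big)\le e^{-1}.
$$

At $a=M$, the $\pi_j$ lie in $(0,1)$ and sum to one. The weighted arithmetic–geometric mean inequality and $(1-\pi_j)\ln(1-\pi_j)>-\pi_j$ give
$$
P=\prod_k(1-\pi_k)\sum_j\frac{\pi_j}{1-\pi_j}\ \ge\ \prod_j(1-\pi_j)^{1-\pi_j}>e^{-1}.
$$

Thus $\partial G/\partial a$ is positive at the left endpoint and negative at the right endpoint. The maximum is therefore attained at some $a^\circ\in(w_*,M)$. For every $w'$ close to $w$, we still have $\max_jw'_j<a^\circ<\sum_jw'_j$, so
$$
\Psi(w')\ge\ln a^\circ-e\prod_j(1-w_j'/a^\circ),
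$$
with equality at $w'=w$. The right side is affine in each coordinate. Consequently, on an axis-parallel segment in $\mathcal W$, the continuous function $\Psi$ has a local supporting line at every point.

Such a function is convex. Otherwise, subtracting a suitable chord leaves a function that vanishes at the ends of a subsegment and has a positive maximum inside it. At the leftmost maximizer, the supporting line must be horizontal. Nearby points to the left are then maximizers too, a contradiction. ∎

**Theorem 1.** Under Assumptions 1 and 2, for every $\lambda>0$,
$$
\varrho(\lambda,\delta+2b)\ge1\quad\Longrightarrow\quad T\mu^*(\delta)\ge\alpha(\lambda). \tag{7}
$$
In addition, for every edge $\{i,j\}$,
$$
T\mu^*(\delta)\ge\frac{\sigma^2}{2(\delta_{ij}+2b)}. \tag{8}
$$

*Proof.* Write $Z^n=Z_\delta^n$, and take $\psi$ from (1) with $c=\delta+2b$. Define
$$
w_i^n:=\psi_i\,e^{\lambda Z_i^n-n\Lambda(\lambda)},\qquad \zeta_i^n:=e^{\lambda\xi_i^n-\Lambda(\lambda)} .
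$$
The factors $\zeta_i^n$ are independent of each other and of $w^n$. They have mean one and take values in
$$
I:=[e^{-\lambda b-\Lambda(\lambda)},\ e^{\lambda b-\Lambda(\lambda)}].
$$
Since $Z^n\in\mathcal F_\delta$, every $\zeta\in I^N$ and every $i$ satisfy
$$
\sum_{j\in\mathcal N_i}\zeta_jw_j^n\ \ge\ \frac{\zeta_iw_i^n}{\psi_i}\sum_{j\in\mathcal N_i}e^{-\lambda(\delta_{ij}+2b)}\psi_j\ \ge\ \zeta_iw_i^n .
$$
Hence the whole box $\prod_i(w_i^nI)$ lies in $\mathcal W$. By Lemma 2, we can apply Jensen's inequality to one factor $\zeta_i^n$ at a time. Using also $w_i^{n+1}\ge\zeta_i^nw_i^n$ and the monotonicity of $\Psi$, we get
$$
\mathbb E\,\Psi(w^{n+1})\ \ge\ \mathbb E\,\Psi\big((\zeta_i^nw_i^n)_i\big)\ \ge\ \mathbb E\,\Psi(w^n).
$$
It follows that
$$
\Psi(\psi)\le\mathbb E\,\Psi(w^n)\le\ln\sum_i\psi_i+\lambda\,\mathbb E\max_iZ_i^n-n\Lambda(\lambda).
$$
The entries of $Z^n$ differ by a bounded amount. Thus $\mathbb EZ_i^n\ge n\alpha(\lambda)-O(1)$, and Lemma 1 gives (7).

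For (8), let $D=\delta_{ij}+2b$ and
$$
\Phi(z):=\frac{z_i+z_j}{2}+\frac{(z_i-z_j)^2}{4D}.
$$
The gradient of $\Phi$ is non-negative on the convex strip $|z_i-z_j|\le D$, which contains both $Z^n+\xi^n$ and $Z^{n+1}$. Therefore
$$
\mathbb E\,\Phi(Z^{n+1})\ge\mathbb E\,\Phi(Z^n+\xi^n)=\mathbb E\,\Phi(Z^n)+\frac{\sigma^2}{2D}.
$$
Since $\Phi(Z^n)-Z_i^n$ is bounded, Lemma 1 gives (8). ∎

**Remark 2.** For a uniform tolerance and $\rho>1$, the best choice in (7) is $\lambda=\ln\rho/(\delta+2b)$. In general, the root of $\varrho(\lambda,c)=1$ is the capacity of Shannon's noiseless channel with symbol durations $c_{ij}$ [15]. Thus (7) is a Kraft inequality for formations: losing less than $\alpha(\lambda)$ per period requires $\varrho(\lambda,\delta+2b)<1$.

### C. Design of the distributed oscillatory guidance

The process (5) cannot be flown, since its corrections are instantaneous and global. We first bound its growth, and then design a law whose lags never exceed it at the sampling instants. The next estimate is in the spirit of the exponential bounds in [4], [5]. It uses a potential on pairs of drones, which absorbs the corrections.

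**Lemma 3.** Let Assumptions 1 and 2 hold, and let $\varrho(\lambda,c)\le r<1$. Then
$$
\limsup_{n\to\infty}\frac{\mathbb E(Z_c^n)_i}{n}\le U(\lambda,r):=\frac1\lambda\left[\Lambda\Big(\frac{\lambda}{1-r}\Big)+\Lambda\Big(\frac{-r\lambda}{1-r}\Big)\right]. \tag{9}
$$

*Proof.* Put $p=\lambda/(1-r)$ and $q=rp$, so that $p-q=\lambda$. With $\psi$ from (1), consider the convex function
$$
V(z):=\sum_i\sum_{j\in\mathcal N_i}\psi_i\,e^{p(z_j-c_{ij})-qz_i}.
$$
Its partial derivatives are
$$
\partial_iV=p\sum_{k\in\mathcal N_i}\psi_ke^{p(z_i-c_{ik})-qz_k}-q\psi_i\sum_{j\in\mathcal N_i}e^{p(z_j-c_{ij})-qz_i}.
$$
Suppose that $z\in\mathcal F_c$ and that $z_j=z_i+c_{ij}$ for some $j\in\mathcal N_i$. Use $z_k\ge z_i-c_{ik}$ and (1) in the first sum, and keep only this $j$ in the second. This gives
$$
\partial_iV(z)\le(pr-q)\,\psi_ie^{\lambda z_i}=0 .
$$
Now let $z$ be arbitrary. By (4), $\partial_iV(R_cz)\le0$ for every coordinate that $R_c$ raises. Convexity yields
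$$
V(z)\ge V(R_cz)+\nabla V(R_cz)^\top(z-R_cz)\ge V(R_cz).
$$
Each term of $V$ involves two distinct drones, so independence gives
$$
\mathbb EV(Z_c^{n+1})\le\mathbb EV(Z_c^n+\xi^n)=e^{\Lambda(p)+\Lambda(-q)}\,\mathbb EV(Z_c^n).
$$
On $\mathcal F_c$, $V(z)$ is at least a positive constant times $e^{\lambda z_i}$. Iterating and applying Jensen's inequality proves (9). ∎

Assume now that $4b\le vT$ and $\delta_{ij}>6b$. The drones share a clock and measure their own path parameters. Each drone broadcasts one number $m_i^n$ per period, namely its current lag plus the waiting it is about to perform. Starting from $m_i^0=0$ and $u_i^0=0$, it computes at time $nT$
$$
m_i^n=\max\Big\{x_i(nT),\ \max_{j\in\mathcal N_i}\big(m_j^{n-1}-\delta_{ij}+5b\big)\Big\},\qquad u_i^n=m_i^n-x_i(nT). \tag{10}
$$
Note that a message has a whole period to arrive.

The drone then loses the distance $u_i^n$ in one oscillation. As in [1], the frequency is fixed and only the amplitude is commanded. We use a sinusoidal heading, as in [16], because its effect can be computed exactly. On $[nT,(n+1)T)$, set
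$$
\omega_i(t)=\frac{2\pi A_i^n}{T}\cos\frac{2\pi t}{T},\qquad vT\big(1-J_0(A_i^n)\big)=u_i^n, \tag{11}
$$
where $A_i^n\in[0,\pi/2]$ and $J_0(A)=\frac1{2\pi}\int_0^{2\pi}\cos(A\sin\phi)\,d\phi$.

On $[0,\pi/2]$, the function $1-J_0$ is increasing. The inequality $1-\cos\phi\ge\phi^2/2-\phi^4/24$ gives, on the same interval,
$$
1-J_0(A)\ge\frac{A^2}{4}-\frac{A^4}{64}\ge\frac{A^2}{5},\qquad 1-J_0(\pi/2)>\frac12 . \tag{12}
$$
Hence (11) has a unique solution whenever $0\le u_i^n\le2b$.

The resulting heading is $\theta_i=A_i^n\sin(2\pi t/T)$. By symmetry, $y_i$ and $\theta_i$ return to zero at the end of the period, and
$$
x_i((n+1)T)=m_i^n+\xi_i^n,\qquad |y_i(t)|\le\frac{A_i^nvT}{2\pi}\Big(1-\cos\frac{2\pi t}{T}\Big). \tag{13}
$$

**Theorem 2.** Let Assumption 1 hold with $4b\le vT$, and let all $\delta_{ij}>6b$. For every gust realization, the law (10)–(11) is well defined and has the following properties.

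1. It keeps $\delta$. Moreover, $|\omega_i|\le2\pi\bar A/T$ and $|y_i|\le\bar AvT/\pi$, where $\bar A=\sqrt{10b/(vT)}$.
2. At every instant $nT$, each drone is at least as far along its path as in any flight that keeps $\delta-6b$ under the same gusts.

If Assumption 2 also holds, its speed loss satisfies $T\mu\le U(\lambda,r)$ whenever $\varrho(\lambda,\delta-6b)\le r<1$.

*Proof.* Let $c=\delta-6b$. As long as (11) is solvable, (10) and (13) give
$$
m_i^{n+1}=\max\Big\{m_i^n+\xi_i^n,\ \max_{j\in\mathcal N_i}(m_j^n-c_{ij}-b)\Big\}. \tag{14}
$$
We claim that $m_i^{n+1}\le m_i^n+b$ for all $i$. This is clear for $n=0$. For $n\ge1$, the first term of (14) obeys the bound, and induction together with (10) gives
$$
m_j^n-c_{ij}-b\le(m_j^{n-1}-c_{ij}-b)+b\le m_i^n+b. \tag{15}
$$
This proves the claim. Hence $0\le u_i^{n+1}=m_i^{n+1}-m_i^n-\xi_i^n\le2b$, so (11) remains solvable. The bounds on $\omega_i$ and $y_i$ follow from (11)–(13).

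By (15), $m_j^n-m_i^n\le c_{ij}+2b$, and this also holds for $n=0$. During period $n$, the waiting still to be done lies in $[0,2b]$, and the accumulated gust lies in $[-b,b]$. Therefore
$$
m_i^n-3b\le x_i(t)\le m_i^n+b .
$$
It follows that $x_j(t)-x_i(t)\le c_{ij}+6b=\delta_{ij}$, which proves the first property.

Next, we show by induction that $m^n\le Z^n$, where $Z^n=Z_c^n$. The two kinds of terms in (14) satisfy
$$
m_i^n+\xi_i^n\le Z_i^n+\xi_i^n\le Z_i^{n+1},
$$
$$
m_j^n-c_{ij}-b\le Z_j^n+\xi_j^n-c_{ij}\le Z_j^{n+1}-c_{ij}\le Z_i^{n+1}.
$$
Thus $x(nT)\le m^n\le Z_c^n$. Lemma 1 now gives the second property. Since $\dot x_i$ is bounded, Lemma 3 gives the bound on $\mu$. ∎

**Remark 3.** The law needs neither $N$ nor the distribution of the gusts. Its two deterministic properties also cover constant along-track speed offsets of size at most $b/T$. The rule (10) resembles the maximum rules used in clock synchronization. There, the error between neighbors must grow logarithmically with the diameter [17], because message delays are uncertain and time is not shared. Those uncertainties are absent here.

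### D. The optimal speed loss

Combining the two bounds gives the main result.

**Theorem 3.** Fix $v$, $T$, $b$ and the law of $\xi$, with Assumptions 1 and 2 and $4b\le vT$. Let all edges have the same tolerance $\delta$, and put $h=\ln\rho$.

1. Along any sequence of connected graphs and tolerances with $\rho\to\infty$ and $\delta\to\infty$, at arbitrary relative rates,
$$
\mu^*(\delta)=(1+o(1))\,\frac{\delta}{Th}\,\Lambda\Big(\frac h\delta\Big). \tag{16}
$$
2. For a fixed connected graph, every limit point of $2T\delta\mu^*(\delta)/\sigma^2$ as $\delta\to\infty$ lies between $\max\{1,h\}$ and $4.2\max\{1,h\}$.

Both statements also hold for the speed loss of the law (10)–(11).

*Proof.* For $r\in(0,1)$, let $\lambda_r=(h+\ln(1/r))/(\delta-6b)$. Write $\mu$ for the loss of (10)–(11), and set $\alpha(0)=0$. Theorems 1 and 2 give
$$
\alpha\Big(\frac{h}{\delta+2b}\Big)\le T\mu^*\le T\mu\le U(\lambda_r,r). \tag{17}
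$$

For the first statement, take $r=1/h$ and $p=\lambda_r/(1-r)$. Both $p$ and $h/(\delta+2b)$ equal $(1+o(1))h/\delta$. Convexity gives $\Lambda(-rp)\le r\Lambda(-p)$, so
$$
U(\lambda_r,r)\le\frac{\alpha(p)}{1-r}\Big(1+r\,\frac{\Lambda(-p)}{\Lambda(p)}\Big).
$$
The ratio $\Lambda(-p)/\Lambda(p)$ is continuous on $(0,\infty)$ and has finite limits at both ends, so it is bounded.

The function $s\mapsto\ln\alpha(e^s)$ is continuous and asymptotically affine at both ends, so it is uniformly continuous. Multiplying the argument of $\alpha$ by $1+o(1)$ therefore multiplies its value by $1+o(1)$, uniformly in the argument. Hence both ends of (17) equal $(1+o(1))\alpha(h/\delta)$, which is (16).

For the second statement, the lower bound follows from (8) and (17). For fixed $r$, the expansion $\Lambda(\lambda)\sim\sigma^2\lambda^2/2$ gives
$$
\lim_{\delta\to\infty}\frac{2\delta}{\sigma^2}\,U(\lambda_r,r)=\Big(h+\ln\frac1r\Big)\frac{1+r^2}{(1-r)^2}.
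$$
At $r=1/10$, this is less than $1.25(h+2.31)\le4.2\max\{1,h\}$. ∎

### E. Persistence of the oscillations

All of the speed loss is produced by steering, so it must appear in the lateral motion. For a given drone, define
$$
Y^2:=\limsup_{t\to\infty}\frac1t\,\mathbb E\!\int_0^ty_i^2\,dt',\qquad
\Omega^2:=\limsup_{t\to\infty}\frac1t\,\mathbb E\!\int_0^t\omega_i^2\,dt' .
$$

**Proposition 1.** Let Assumptions 1 and 2 hold. Any law that keeps $\delta$, with $|\theta_i|\le\pi/2$ and finite $Y$ and $\Omega$, satisfies $Y\Omega\ge\mu\ge\mu^*(\delta)$. Under the hypotheses of Theorem 2, the law (10)–(11) satisfies $Y\Omega\le4.4\,\mu$.

*Proof.* From (2),
$$
\frac{d}{dt}\Big(y_i\tan\frac{\theta_i}{2}\Big)=v(1-\cos\theta_i)+\frac{y_i\omega_i}{1+\cos\theta_i}.
$$
Integrating, and using (3) and $|\mathbb E\int_0^tg_i\,dt'|\le b$, we obtain
$$
\mathbb Ex_i(t)\le b+\mathbb E|y_i(t)|+\mathbb E\int_0^t|y_i\omega_i|\,dt' .
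$$
Since $|\dot y_i|\le v$ and $y_i(0)=0$, we have $|y_i(t)|^3\le3v\int_0^ty_i^2\,dt'$. Hence $\mathbb E|y_i(t)|=O(t^{1/3})$, and the Cauchy–Schwarz inequality gives $\mu\le Y\Omega$.

For (10)–(11), a period with amplitude $A$ has mean-square cross-track error at most $\frac32(AvT/2\pi)^2$ and mean-square turn rate $\frac12(2\pi A/T)^2$. By (12), the long-run mean of $A^2$ is at most $5\mu/v$. Thus $Y\Omega\le\frac{5\sqrt3}{2}\mu$. ∎

## IV. Examples and comparison

The first two examples use Assumptions 1 and 2 with $4b\le vT$.

### A. Chains, trees and regular graphs

A chain has $\rho<2$ for every $N$. Hoeffding's lemma gives $\Lambda(\lambda)\le b^2\lambda^2/2$. For $\delta>6b$, (17) with $r=1/10$ then yields
$$
\mu\le\frac{1.9\,b^2}{T(\delta-6b)},
$$
however long the chain is.

A tree of maximum degree $\Delta$ satisfies the standard bounds $\sqrt\Delta\le\rho\le2\sqrt\Delta$, whereas a $\Delta$-regular graph has $\rho=\Delta$. As $\Delta\to\infty$ with $\ln\Delta/\delta\to0$, Theorem 3 gives
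$$
\mu^*_{\rm tree}\sim\frac{\sigma^2\ln\Delta}{4T\delta},\qquad
\mu^*_{\rm regular}\sim\frac{\sigma^2\ln\Delta}{2T\delta}.
$$
The regular graph costs twice as much, even if it has no short cycles.

### B. Large lattices

Index the drones by $\{1,\dots,\ell\}^d$. Let every pair be an edge, with tolerance $\delta_{ij}=\delta_0+\kappa\ln\|i-j\|$, where $\delta_0,\kappa>0$. Then
$$
\liminf_{\ell\to\infty}T\mu^*\ge\alpha(d/\kappa)\ \text{ for every }\delta_0,\qquad
\lim_{\delta_0\to\infty}\ \sup_{\ell\ge2} T\mu^*=\alpha(d/\kappa).
$$
Indeed, $\varrho$ lies between the smallest and largest row sums, and the row sums are proportional to $e^{-\lambda\delta_0}\sum_{j\ne i}\|i-j\|^{-\lambda\kappa}$. At $\lambda=d/\kappa$, they all diverge with $\ell$, so Theorem 1 applies. For $\lambda>d/\kappa$, they vanish uniformly in $\ell$ as $\delta_0\to\infty$, so Theorem 2 applies with $r\to0$. Letting $\lambda\downarrow d/\kappa$ gives the limit.

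If the tolerances are a fixed function of the distance that is $o(\ln\|i-j\|)$, the lower bound applies for every $\kappa>0$. The loss per period is then asymptotically at least $\operatorname{ess\,sup}\xi$. Such a formation advances no faster than a drone that meets the worst gust in every period.

### C. The saturated consensus law

In lag coordinates, and with the headwind added, the averaged model of [1] reads
$$
\dot x_i=\varphi(\eta_i)+g_i,\qquad \eta_i=\sum_{j\in\mathcal N_i}(x_j-x_i),
$$
where $\varphi$ is Lipschitz and $0\le\varphi(s)\le ks_+$ for some gain $k$. Give one leaf $i_0$ of a tree the constant headwind $b/T$, and give the other drones none. In line with the steady offsets described in [2],
$$
\sup_{t\ge0}\ \max_{\{i,j\}\in\mathcal E}|x_i-x_j|\ \ge\ \frac{(N-1)b}{kT}. \tag{18}
$$

To prove this, suppose the left side is finite. For $i\ne i_0$, we have $\eta_i(0)=0$ and $\dot\eta_i\ge-k|\mathcal N_i|(\eta_i)_+$, so $\eta_i\ge0$. Since $x_{i_0}(t)\ge bt/T$ and the errors are bounded,
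$$
k\int_0^t\eta_i\,dt'\ge x_i(t)\ge bt/T-O(1).
$$
Summing over $i\ne i_0$ gives (18), because $\sum_{i\ne i_0}\eta_i=-\eta_{i_0}$ is the error on the edge of the leaf.

For a fixed gain, this error grows linearly with the team. Under the same headwind, with $4b\le vT$, the law (10)–(11) keeps any tolerance larger than $6b$ for every $N$.

## V. Conclusions

Under bounded, independent and identically distributed along-track gusts, a formation that keeps fixed tolerances on straight lines without speed actuation must lose speed permanently. For a uniform tolerance, the loss is bounded below through the adjacency spectral radius. For gusts of at most a quarter of the airspeed, fixed-frequency oscillations with one broadcast per period attain this bound asymptotically as $\rho,\delta\to\infty$. In that limit, neither centralization nor knowledge of the future improves the leading term.

The exact constant for a fixed graph remains open, since our bounds for large tolerances differ by a factor of up to $4.2$. The results are analytical and have not been tested in flight. The model also omits crosswind, measurement errors and collision avoidance. Finally, the lower bound uses independence between drones, so extending it to spatially correlated turbulence is a natural next problem.
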